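\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{The geometric mean of two matrices:\\
averaging, quadrature and Pad\'e approximation\\ from one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric mean of two Hermitian positive definite matrices is the limit of the unscaled arithmetic-harmonic iteration. Iannazzo proved that the $k$th step of this iteration, $k\ge1$, reproduces the Gauss--Chebyshev formula on $2^{k-1}$ nodes and is described by a Pad\'e approximant to the inverse square root. A short and self-contained proof of both results is given. It rests on a one-line identity for the harmonic mean, which is a real form of a known property of cyclic reduction. No closed form of the iterates, diagonalization or computation of residues is needed, and no result on Chebyshev polynomials or Gaussian quadrature is used.
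\end{abstract}

\section{Introduction}\label{sec:intro}

If two positive numbers $a$ and $b$ are replaced by their arithmetic and harmonic means, their product does not change while their distance shrinks. Repeating the operation, one approaches $\sqrt{ab}$ from both sides.

The same can be done in the set $\mathcal P_n$ of Hermitian positive definite matrices of size $n$. Throughout the paper $A,B\in\mathcal P_n$, and the harmonic mean of $X,Y\in\mathcal P_n$ is
\begin{equation}\label{eq:harm}
H(X,Y)=2(X^{-1}+Y^{-1})^{-1}=2X(X+Y)^{-1}Y.
\end{equation}
The (unscaled) \emph{averaging iteration}
\begin{equation}\label{eq:av}
A_0=A,\quad B_0=B,\qquad
A_{k+1}=\tfrac12(A_k+B_k),\quad B_{k+1}=H(A_k,B_k)
\end{equation}
stays in $\mathcal P_n$, and both sequences tend to the geometric mean $A\#B=A(B^{-1}A)^{-1/2}$.

There are two other natural ways to approximate $A\#B$. One is to replace the inverse square root by a Pad\'e approximant. The other starts from the integral of Ando, Li and Mathias \cite{alm}, written as
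\[
A\#B=\frac2\pi\int_{-1}^1\bigl((1-x)A^{-1}+(1+x)B^{-1}\bigr)^{-1}\frac{dx}{\sqrt{1-x^2}},
\]
for which the Gauss--Chebyshev formula on $N$ nodes is
\begin{equation}\label{eq:gc}
\begin{split}
T_N(A,B)&=\frac2N\sum_{x\in\X_N}\bigl((1-x)A^{-1}+(1+x)B^{-1}\bigr)^{-1},\\
\X_N&=\Bigl\{\cos\frac{(2j+1)\pi}{2N}\ :\ j=0,\ldots,N-1\Bigr\}.
\end{split}
\end{equation}
The limit and the integral serve only as motivation; the proofs use just the definitions \eqref{eq:av} and \eqref{eq:gc}.

The central finding of Iannazzo \cite{ian} is that the three approaches agree. For $k\ge1$ and $N=2^{k-1}$,
\begin{equation}\label{eq:main}
B_k=T_N(A,B),\qquad A_k=A\,Q_k(I-A^{-1}B)\,P_k(I-A^{-1}B)^{-1},
\end{equation}
where $P_k/Q_k$ is the Pad\'e approximant at $0$ to $(1-z)^{-1/2}$ with numerator of degree $N-1$ and denominator of degree $N$. These are Theorems 5.7 and 5.3 of \cite{ian}, where they have separate proofs. The first uses logarithmic derivatives of Chebyshev polynomials, a duplication formula, a differential identity and a continuity argument for singular $A-B$. The second passes through Newton's method and the matrix sign iteration, and needs a composition lemma based on the explicit form of the principal Pad\'e iterations.

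A more direct route can be assembled from the scalar theory. One diagonalizes $A^{-1}B$, solves the scalar iteration in closed form by a Cayley transform, reads the degrees and the order of contact from that form, and then finds its poles and residues. For these calculations see Kenney and Laub \cite{kl}, Higham \cite[Thm.~5.9]{higham} and Kouba \cite{kouba}. The last step can be replaced by the general correspondence between Gaussian quadrature and Pad\'e approximation, applied to inverse fractional powers in \cite{fgs}.

Our proof never solves the iteration. Adding the terms of the quadrature sum at two opposite nodes turns out to perform one averaging step, directly on the matrices, and this gives the first equality in \eqref{eq:main}. The sum is already a partial fraction expansion, so it also supplies the degrees, the invertibility and the matrix formula required by the second equality. Only the order of contact is left, and it comes from the same identity.

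Neither \eqref{eq:main} nor the underlying identity is claimed as new. After a change of variable the identity is the functional relation of cyclic reduction, surveyed by Bini and Meini \cite{bm} (see Remark~\ref{rem:cr}). The closest earlier work known to us is that of Iannazzo and Meini \cite{im}, who relate palindromic cyclic reduction to evaluation at roots of unity and to the trapezoidal rule. We credit to them the link between this iteration and the doubling of nodes, although we have not compared their proofs with ours in detail. Symmetrizing an integrand and doubling the angle is also the mechanism of the rational Landen transformations \cite{mm}, and the doubling of the order of contact is the familiar quadratic convergence of Newton's method (compare \cite[Cor.~2.3]{kouba}). What we add is the derivation of all of \eqref{eq:main} from one elementary identity, with none of these theories as a prerequisite.

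Section~\ref{sec:identity} contains the identity. Sections~\ref{sec:gauss} and~\ref{sec:pade} prove the two equalities in \eqref{eq:main}, and Section~\ref{sec:concl} has some closing comments.

We end by fixing a convention. For $f$ analytic at $0$, the $[p/q]$ Pad\'e approximant at $0$ is a quotient of polynomials $P/Q$ such that
\[
\deg P\le p,\qquad \deg Q\le q,\qquad Q(0)=1,\qquad
P(z)/Q(z)-f(z)=O(z^{p+q+1}).
\]
Approximants at other points are defined by translation. There is at most one such rational function: if $\widetilde P/\widetilde Q$ is another, then $P\widetilde Q-\widetilde PQ$ has degree at most $p+q$ and is $O(z^{p+q+1})$, so it is zero.

\section{A property of the harmonic mean}\label{sec:identity}

Parametrize the segment joining $A_k$ and $B_k$, which lies in $\mathcal P_n$, by
\[
L_k(x)=\frac{1-x}2A_k+\frac{1+x}2B_k=A_{k+1}+xD_k,\qquad -1\le x\le1,
\]
where $D_k=\frac12(B_k-A_k)$. The harmonic mean of two opposite points of this segment belongs to the next segment.

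\begin{lemma}\label{lem:fold}
For $k\ge0$ and $-1\le x\le1$,
\begin{equation}\label{eq:fold}
\tfrac12\bigl(L_k(-x)^{-1}+L_k(x)^{-1}\bigr)=L_{k+1}(2x^2-1)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:harm},
\begin{equation}\label{eq:key}
\begin{split}
H\bigl(L_k(-x),L_k(x)\bigr)&=(A_{k+1}-xD_k)A_{k+1}^{-1}(A_{k+1}+xD_k)\\
&=A_{k+1}-x^2D_kA_{k+1}^{-1}D_k.
\end{split}
\end{equation}
This is an affine function of $x^2$, equal to $A_{k+1}$ at $x=0$ and to $H(A_k,B_k)=B_{k+1}$ at $x=1$. Hence it is $(1-x^2)A_{k+1}+x^2B_{k+1}=L_{k+1}(2x^2-1)$. Taking inverses gives \eqref{eq:fold}.
\end{proof}

\begin{remark}\label{rem:cr}
For $|w|=1$ put $\varphi_k(w)=L_k\bigl(\frac12(w+w^{-1})\bigr)$. Then \eqref{eq:fold} becomes $\varphi_{k+1}(w^2)^{-1}=\frac12\bigl(\varphi_k(w)^{-1}+\varphi_k(-w)^{-1}\bigr)$, which is the form in which it is known for cyclic reduction \cite{bm}.
\end{remark}

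\section{Gauss--Chebyshev quadrature}\label{sec:gauss}

The set $\X_{2M}$ consists of the $M$ pairs $\pm\cos\frac{(2j+1)\pi}{4M}$, for $j=0,\ldots,M-1$. Since $2\cos^2\vartheta-1=\cos2\vartheta$, the map $x\mapsto2x^2-1$ sends these pairs bijectively to the points of $\X_M$. Thus one averaging step halves the number of nodes.

\begin{theorem}\label{thm:gauss}
Let $A,B\in\mathcal P_n$, let $k\ge1$ and $N=2^{k-1}$. The iterates \eqref{eq:av} satisfy
\[
A_k^{-1}=T_N(A^{-1},B^{-1}),\qquad B_k=T_N(A,B).
\]
\end{theorem}

\begin{proof}
Let $\sigma(\ell,M)=\frac1M\sum_{x\in\X_M}L_\ell(x)^{-1}$. Grouping opposite nodes and using \eqref{eq:fold}, we have $\sigma(\ell,2M)=\sigma(\ell+1,M)$. As $\X_1=\{0\}$, after $k-1$ such steps we get
\[
T_N(A^{-1},B^{-1})=\sigma(0,2^{k-1})=\sigma(k-1,1)=L_{k-1}(0)^{-1}=A_k^{-1}.
\]
Inversion interchanges the arithmetic and the harmonic mean, and both are symmetric. So the iteration started from $(A^{-1},B^{-1})$ reaches $(B_k^{-1},A_k^{-1})$ at step $k\ge1$. The first equality, applied to this starting pair, is the second one.
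\end{proof}

\section{Pad\'e approximation of the inverse square root}\label{sec:pade}

Let $k\ge1$ and $N=2^{k-1}$, and let $t_1,\ldots,t_N\in(0,1)$ be the $N$ distinct numbers $(1+x)/2$ with $x\in\X_N$. Define
\begin{equation}\label{eq:r}
r_k(z)=\frac1N\sum_{j=1}^N\frac1{1-t_jz}=\frac{P_k(z)}{Q_k(z)},\qquad
Q_k(z)=\prod_{j=1}^N(1-t_jz).
\end{equation}
Here $\deg P_k\le N-1$ and $P_k(0)=Q_k(0)=1$. The fraction is in lowest terms, because $r_k$ has $N$ distinct poles.

\begin{theorem}\label{thm:pade}
Let $k\ge1$ and $N=2^{k-1}$. Then $P_k/Q_k$ is the $[N-1/N]$ Pad\'e approximant at $0$ to $(1-z)^{-1/2}$. Moreover, for $A,B\in\mathcal P_n$ and $Z=I-A^{-1}B$, the matrix $P_k(Z)$ is invertible and the iterate $A_k$ of \eqref{eq:av} is
\[
A_k=A\,Q_k(Z)P_k(Z)^{-1}.
\]
\end{theorem}

\begin{proof}
The matrices $A(I-t_jZ)=(1-t_j)A+t_jB$ are positive definite, so $Q_k(Z)$ is invertible, and the first equality of Theorem~\ref{thm:gauss} reads
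\begin{equation}\label{eq:Ak}
A_k^{-1}A=\frac1N\sum_{j=1}^N(I-t_jZ)^{-1}=P_k(Z)Q_k(Z)^{-1}.
\end{equation}
This proves the statement about matrices.

For the order of contact, take the scalars $A=1$ and $B=1-z$, with $z<1$ real, and call the iterates $a_\ell,b_\ell$. They lie between $1$ and $1-z$, and \eqref{eq:Ak} says that $r_k(z)=1/a_k$. We have $a_0-b_0=z$, and \eqref{eq:key} at $x=1$ gives
\[
a_{\ell+1}-b_{\ell+1}=\frac{(a_\ell-b_\ell)^2}{4a_{\ell+1}}.
\]
Hence $a_k-b_k=O(z^{2^k})=O(z^{2N})$ as $z\to0$. Each step preserves the product $a_\ell b_\ell=1-z$, so $\sqrt{1-z}$ lies between $a_k$ and $b_k$, and
\begin{equation}\label{eq:order}
a_k=\sqrt{1-z}+O(z^{2N}).
\end{equation}
Taking reciprocals, $r_k(z)-(1-z)^{-1/2}=O(z^{2N})$. The left-hand side is analytic at $0$, so the estimate for real $z$ implies the one for complex $z$.
\end{proof}

\begin{remark}
In \cite[Thm.~5.3]{ian} the approximant is labelled $[2^{k-1},2^{k-1}-1]$. The first index must be read as the degree of the denominator $Q_k$. This is forced by the case $k=1$, where $A_1=A(I-Z/2)$, so that $P_1=1$ and $Q_1=1-z/2$.
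\end{remark}

The scalar consequence \cite[Cor.~5.4]{ian} follows as well, on its whole domain.

\begin{corollary}
Let $w\in\C\setminus(-\infty,0]$. Newton's iteration $w_0=w$, $w_{k+1}=\frac12(w_k+w/w_k)$ is well defined, and for $k\ge1$ the number $w_k$ is the value at $w$ of the $[N/N-1]$ Pad\'e approximant at $1$ to the square root, where $N=2^{k-1}$.
\end{corollary}

\begin{proof}
The terms $(1-t_j+t_jw)^{-1}$ of $r_k(1-w)$ are positive if $w>0$, and have nonzero imaginary parts of the same sign if $w$ is not real. Thus $s_k(w)=1/r_k(1-w)$ is finite and nonzero. For $w=1-z>0$ we have $a_k=s_k(w)$ and $b_k=w/s_k(w)$, whence $s_1=(1+w)/2$ and $s_{k+1}=\frac12(s_k+w/s_k)$. These are identities between rational functions, so they hold on $\C\setminus(-\infty,0]$, and $w_k=s_k(w)$. The degrees of $s_k$ are given by \eqref{eq:r} and its order of contact by \eqref{eq:order}.
\end{proof}

\begin{remark}
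For completeness we check the equivalence with the polar decomposition method, which is already elementary in \cite[Sec.~5.3]{ian}. Let $A=R_A^*R_A$ and $B=R_B^*R_B$ be Cholesky factorizations, and set $U_0=R_BR_A^{-1}$ and $U_{k+1}=\frac12(U_k+U_k^{-*})$. Each iterate is invertible, since $U_{k+1}=\frac12U_k^{-*}(U_k^*U_k+I)$. The matrices $X_k=R_B^*U_kR_A$ and $Y_k=R_B^*U_k^{-*}R_A$ start from $X_0=B$, $Y_0=A$. The recurrence for $U_k$ and its adjoint give
\[
X_{k+1}=\tfrac12(X_k+Y_k),\qquad Y_{k+1}^{-1}=\tfrac12(Y_k^{-1}+X_k^{-1}).
\]
Therefore $R_B^*U_kR_A=A_k$ for $k\ge1$.
\end{remark}

\section{Conclusions}\label{sec:concl}

For positive definite matrices, both equalities in \eqref{eq:main} follow from \eqref{eq:key}. Evaluated at the Chebyshev nodes, this identity halves the quadrature sum; evaluated at $x=1$, it doubles the order of contact. The larger saving is in the quadrature theorem. The Pad\'e theorem taken alone also has a short classical proof through the closed form of the scalar iterates, but once the quadrature theorem is proved first, that calculation is no longer needed.

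Like the original statements, ours concern the unscaled iteration in exact arithmetic. For the relation between scaled Newton iterations and rational minimax approximation we refer to Gawlik \cite{gawlik}.

\end{document}
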